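# A Short Proof for Sampling-Based Orthogonal Tensor Decomposition under a Corrected Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) decompose a noisy orthogonal $n\times n\times n$ tensor of rank $k$ by running the power method on importance samples of its entries. Their main theorem rests on an external perturbation theorem. We give a short, self-contained proof with the same sample budget, accuracy, time and space. Global convergence follows from one scalar recurrence, for the difference between the two largest correlations of the iterate with the components.

The theorem as printed is false, as we show by a rank-one example. We therefore add the hypothesis that the input noise along the iterates is at most $c\lambda_{\min}/\sqrt n$. The example shows that this order cannot be relaxed. We also take the number of restarts to be at most $n^2$ times the number of steps per restart; about $k\log k$ restarts suffice.

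## 1 Introduction

Many estimation problems for latent variable models reduce to recovering the components of a tensor
$$\mathbf T=\sum_{i=1}^k\lambda_i v_i^{\otimes3}+\mathbf E\in\mathbb R^{n\times n\times n},$$
where the $v_i$ are orthonormal, the $\lambda_i$ are positive, and $\mathbf E$ is noise. The robust tensor power method [1] finds the components one at a time. It applies $T$ normalized updates $u\mapsto\mathbf T(I,u,u)$ to each of $L$ random vectors, refines the best result, and subtracts the corresponding rank-one term.

An exact update reads $n^3$ entries. Wang et al. [12] approximate it by sketching, and Song, Woodruff and Zhang [8] approximate it by sampling, which need not read the whole input. The main theorem of [8] (Theorem 6 there) combines a short variance calculation with a theorem of Wang and Anandkumar [11]. Initialization, convergence and deflation are all left to the latter. Here we give the entire argument.

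### 1.1 Our Contributions

We prove the main theorem of [8], with the two changes described next, from four elementary lemmas. We use no earlier result about tensors or power iterations.

**The Statement:** In [8] the accuracy parameter satisfies $\epsilon\le C_1\lambda_{\min}/\sqrt k$, and each iterate $u$ is assumed to satisfy
$$\|\mathbf E(I,u,u)\|\le\epsilon,\qquad |\mathbf E(v_i,u,u)|\le\min\{\epsilon/\sqrt k,\ C_0\lambda_{\min}/n\}\quad(i\in[k]).\tag{1}$$
This is not enough when the starting vectors are uniformly random. In Section 3 we give a tensor satisfying (1) on which the algorithm fails with probability tending to one. So the printed statement has no proof. We assume instead that, for a small absolute constant $c$,
$$\|\mathbf E(I,u,u)\|\le\min\{\epsilon,\ c\lambda_{\min}/\sqrt n\},\qquad |\mathbf E(v_i,u,u)|\le c\lambda_{\min}/n\quad(i\in[k]).\tag{2}$$
This adds the bound $c\lambda_{\min}/\sqrt n$ and drops the bound $\epsilon/\sqrt k$. The added bound is automatic when $\mathbf E$ has spectral norm at most $c\lambda_{\min}/n$, the regime discussed in the introduction of [8]. The range of $\epsilon$ is not reduced.

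The second change is that we take $L\le n^2T$, while [8] states only a lower bound on $L$, of order $k\log k$. We keep that lower bound exactly. Remark 6 discusses larger $L$.

**The Proof:** Suppose $\lambda_1$ is the largest remaining weight, and consider the *gap*
$$g=\langle u,v_1\rangle-\max_{i\ne1}|\langle u,v_i\rangle|.$$
Without noise, one step takes a positive gap $g$ to at least $2g/(1+g)$. This inequality is stable under noise, and it carries the iterate from $g\approx n^{-1/2}$ to $g\approx1$. A large gap says both that $v_1$ leads the other components and that $u$ is close to $v_1$, so these two facts need no separate invariants. The maximum includes the components already removed. Their residues behave like components of small weight, so the recurrence is the same in every stage.

Sampling errors are handled by Markov's inequality. The steps need to be accurate only along one restart per stage and during refinement. For the other restarts only the final score matters. This is why the factor $kT$ in the budget of [8] suffices, although there are about $kLT$ steps.

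**Previous Analyses:** The closest works are [11] and its extension by Deng, Song and Yin [3]. As worked out in [3], that approach propagates three estimates: a tangent, a dominance ratio, and the individual coordinate ratios. Two of these are split into two regimes. It also starts from a vector whose leading correlation exceeds the others by a constant factor. For a prescribed component such starts are polynomially rarer than $1/k$; see [7]. The gap replaces all three estimates in the global phase, and it needs only an additive lead, which occurs with probability almost $1/k$. Other analyses assume exact best rank-one approximations [6] or a good initial vector [2, Section 4].

Several ingredients are borrowed. The algorithm and the calculation in Lemma 1 are from [8]. Bounding the noise separately in norm and along the $v_i$ follows [11] and, for matrices, [4]. The plan of convergence, selection and refinement is from [1]. That deflation errors are of second order near a new component is shown in [1, 6], and our selection inequality is essentially that of [6, Lemma 2.3]. A $\sqrt n$ barrier for random starts is familiar from tensor PCA; see [5] and [2, Section 5].

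**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The $i$-th slice of $\mathbf A$ is $\mathbf A_{i,*,*}$. Put $\mathbf A(I,u,u)_i=\sum_{p,q}\mathbf A_{i,p,q}u_pu_q$ and $\mathbf A(w,u,u)=\langle w,\mathbf A(I,u,u)\rangle$. For a unit vector $u$ we always write
$$x_i=\langle u,v_i\rangle,\qquad H=\Big(\sum_{i\le k}x_i^4\Big)^{1/2}.$$
Logarithms are to base 2. The constant $c$ is sufficiently small, and $C$ is sufficiently large in terms of $c$. Constants hidden in $O(\cdot)$ are absolute and depend on neither.

## 2 Main Results

We begin with the variance of a sampled contraction. Next we prove the gap recurrence and show that a random vector can start it. We then describe the effect of deflation, and finish with the algorithm and the main theorem.

**Sampled contractions.** Given a unit vector $u$, draw indices $p,q,r$ independently from the distribution $(u_1^2,\dots,u_n^2)$. Let $\widehat{\mathbf A}(I,u,u)_i$ be the average of $\widehat b_i\ge1$ copies of $\mathbf A_{i,p,q}/(u_pu_q)$. Let $\widehat{\mathbf A}(u,u,u)$ be the average of $\sum_i\widehat b_i$ copies of $\mathbf A_{p,q,r}/(u_pu_qu_r)$. All copies are independent. Denote the errors of these two estimates by $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R$.

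**Lemma 1.** *Suppose $\widehat b_i\|\mathbf A\|_F^2\ge M\|\mathbf A_{i,*,*}\|_F^2$ for all $i$. Then $\mathbb E\,\zeta^2\le\|\mathbf A\|_F^2/M$, and $\mathbb E\langle\xi,w\rangle^2\le\|\mathbf A\|_F^2/M$ for every unit vector $w$.*

*Proof.* Assume $\mathbf A\ne0$. One sample from slice $i$ has mean $\mathbf A(I,u,u)_i$ and second moment at most $\|\mathbf A_{i,*,*}\|_F^2$. Thus the coordinates of $\xi$ are independent and centered, with variances at most $\|\mathbf A\|_F^2/M$. Likewise, the scalar estimate averages at least $M$ unbiased samples, each of second moment at most $\|\mathbf A\|_F^2$. ∎

**Growth of the gap.** Fix $\gamma=10^{-7}/\sqrt n$, $\kappa=10^{-5}$ and $\rho=\kappa\gamma$. For a unit vector $u$ put
$$m=\max_{2\le i\le k}|x_i|,\qquad g=x_1-m,\qquad \Psi=\frac{x_1^2-m^2}{H+\rho},$$
with $m=0$ if $k=1$. Call a step $u\mapsto y/\|y\|$ *accurate* if
$$\langle y,v_1\rangle\ge x_1^2-\rho(H+\rho),\qquad |\langle y,v_i\rangle|\le x_i^2+\rho(H+\rho)\ \ (2\le i\le k),\qquad \|y\|\le H+\rho.$$

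**Lemma 2.** *Start from a vector with $\Psi\ge3\gamma$ and take accurate steps. After $O(\log 2n)$ steps, and from then on, $x_1\ge1-10^{-4}$.*

*Proof.* If $\Psi>2\rho$, the definition of an accurate step shows that the next gap satisfies
$$g'\ge\frac{x_1^2-m^2-2\rho(H+\rho)}{H+\rho}=\Psi-2\rho.$$
In particular, $g\ge\gamma$ after the first step.

Now suppose $g\ge\gamma$. We have $x_1^2=mx_1+gx_1$, and $x_i^2\le m|x_i|$ for $i\ge2$. The triangle inequality gives
$$H\le m+gx_1=\tfrac12(x_1+m)(1+g)-\tfrac12g(1-g)\le\tfrac12(x_1+m)(1+g).$$
Also $\rho\le\kappa g\le\kappa(x_1+m)$ and $x_1^2-m^2=g(x_1+m)$. Hence $\Psi\ge2g/(1+g+2\kappa)>2\rho$, and
$$g'\ge\frac{2g}{1+g+2\kappa}-2\kappa g.$$
The right side is increasing on $[0,1]$, and is at least $(1+2\kappa)g$ for $g\le1-10\kappa$. So $g'\ge\min\{(1+2\kappa)g,\,1-10\kappa\}$. The claim follows because $x_1\ge g$. ∎

**Lemma 3.** *A uniformly random unit vector has $\Psi\ge3\gamma$ with probability at least $0.98/k$.*

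*Proof.* Write $u=Z/\|Z\|$ for a standard Gaussian vector $Z$, and let $X_i=\langle Z,v_i\rangle^2$. Then
$$\Psi=\frac{X_1-\max_{i\ne1}X_i}{D},\qquad D=\Big(\sum_{i\le k}X_i^2\Big)^{1/2}+\rho\|Z\|^2.$$
Since $\mathbb E D\le\sqrt{3k}+\rho n\le3\sqrt n$, we have $\Pr[D>300\sqrt n]\le0.01$.

Let $f$ be the density of $X_1$, and let $a=10^{-4}$. For $s\ge0$, the function $h(t)=f(t+s)/f(t)=e^{-s/2}\sqrt{t/(t+s)}$ is nondecreasing. Therefore
$$\Pr[X_1\ge s+a]=\mathbb E[h(X_1)\mathbf 1_{X_1\ge a}]\ge\Pr[X_1\ge a]\,\mathbb E h(X_1)\ge0.99\Pr[X_1\ge s].$$
Let $G_i$ be the event $X_i\ge a+\max_{i'\ne i}X_{i'}$. Conditioning on $s=\max_{i\ne1}X_i$ gives $\Pr[G_1]\ge0.99/k$. The $G_i$ are disjoint, so by symmetry $\Pr[G_1,\ D>300\sqrt n]\le0.01/k$. On the rest of $G_1$ we have $\Psi\ge a/(300\sqrt n)\ge3\gamma$. ∎

**Deflation.** The next lemma says that a removed component acts like one of weight at most $\lambda_{\min}/2$, up to a small remainder.

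**Lemma 4.** *Let $\lambda_{\min}=1$, $\delta=c/\sqrt n$ and $\epsilon\le\delta$. Let $F\subseteq[k]$ and $\mathbf A=\mathbf T-\sum_{l\in F}\widehat\lambda_l\widehat v_l^{\otimes3}$. With $w_l=\lambda_l(\widehat v_l-v_l)$, suppose that*
$$|\widehat\lambda_l-\lambda_l|\le4\epsilon,\quad \|w_l\|\le13\epsilon\quad(l\in F),\qquad \sum_{l\in F}\langle w_l,v_i\rangle^2\le(21\delta)^2\quad(i\in[k]).\tag{3}$$
*Let $u$ be a unit vector satisfying (2), and put $S=\sum_{l\in F}x_l^2$. Then $\mathbf A(I,u,u)=\sum_{i\le k}a_iv_i+z$, where $a_i=\lambda_ix_i^2$ for $i\notin F$, $|a_i|\le x_i^2/2$ for $i\in F$, and*
$$\|z\|\le2\epsilon+O(\epsilon S),\qquad |\langle z,v_i\rangle|\le2\delta/\sqrt n+O(\delta\min\{H,S\})\quad(i\in[k]).$$

*Proof.* Put $\widehat x_l=\langle u,\widehat v_l\rangle=x_l+O(\epsilon/\lambda_l)$. An index $l\in F$ contributes
$$\lambda_lx_l^2v_l-\widehat\lambda_l\widehat x_l^2\widehat v_l=(\lambda_lx_l^2-\widehat\lambda_l\widehat x_l^2)v_l-s_lw_l,\qquad s_l=\frac{\widehat\lambda_l}{\lambda_l}\widehat x_l^2=O(x_l^2+\epsilon^2).$$
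The coefficient of $v_l$ has absolute value $O(\epsilon|x_l|+\epsilon^2)\le x_l^2/2+O(\epsilon^2)$. Write it as $a_l+O(\epsilon^2)$ with $|a_l|\le x_l^2/2$. Then
$$z=\mathbf E(I,u,u)+\sum_{l\in F}O(\epsilon^2)v_l-\sum_{l\in F}s_lw_l.$$
Applying the triangle inequality and Cauchy–Schwarz, respectively, to the last sum gives
$$\|z\|\le\epsilon+O(\sqrt k\,\epsilon^2)+O(\epsilon)(S+k\epsilon^2),$$
$$|\langle z,v_i\rangle|\le\delta/\sqrt n+O(\epsilon^2)+O(\delta)\Big(\big(\textstyle\sum_{l\in F}x_l^4\big)^{1/2}+\sqrt k\,\epsilon^2\Big).$$
Finish with $\sqrt k\,\epsilon\le c$ and $\epsilon^2\le\delta\epsilon\le c\delta/\sqrt n$. ∎

**The algorithm.** The following is Algorithm 3 of [8] with its deflation loop written out. Starting vectors are uniform, as in [11]. Following Remark 4 of [8], no medians are taken.

> **Algorithm 1.** For each stage $j=1,\dots,k$:
>
> 1. Let $\mathbf A=\mathbf A^{(j)}=\mathbf T-\sum_{l<j}\widehat\lambda_l\widehat v_l^{\otimes3}$, stored implicitly. A *step* computes $y=\widehat{\mathbf A}(I,u,u)$ and replaces $u$ by $y/\|y\|$, leaving $u$ unchanged if $y=0$. Every estimate uses fresh samples, with counts $\widehat b_i^{(j)}$.
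> 2. *Restarts.* Repeat $L$ times: draw a uniform unit vector, take $T$ steps, and give the result the score $\widehat{\mathbf A}(u,u,u)$.
> 3. *Refinement.* Take $T$ more steps from a vector of highest score.
> 4. Output $\widehat v_j=u$ and $\widehat\lambda_j=\widehat{\mathbf A}(u,u,u)$.

As in Theorem 6 of [8], the sample counts are taken as given.

**Theorem 5** (Main). *There are absolute constants $c,C,K_0>0$ with the following property. Let $0<\epsilon\le\lambda_{\min}/2$ and $K=\max\{K_0,k\}$. Suppose that*
$$T\ge C\log\frac{\lambda_{\max}n}{\epsilon},\qquad K\log K\le L\le n^2T,\qquad b\ge C\|\mathbf T\|_F^2\Big(\frac n{\epsilon^2}+\frac{n^2}{\lambda_{\min}^2}\Big),$$
*and that $\widehat b_i^{(j)}\|\mathbf A^{(j)}\|_F^2\ge bkT\,\|\mathbf A^{(j)}_{i,*,*}\|_F^2$ for all $i,j$. Then the following holds with probability at least $9/10$. If all iterates of Algorithm 1, including the starting vectors, satisfy (2), then for some permutation $\pi$,*
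$$|\lambda_i-\widehat\lambda_{\pi(i)}|\le4\epsilon,\qquad \|v_i-\widehat v_{\pi(i)}\|\le13\epsilon/\lambda_i\qquad(i\in[k]).$$
*The time is $O(LTk^2\widehat b)$, where $\widehat b=\max_j\sum_i\widehat b_i^{(j)}$, and the working space is $O(nk)$.*

The budget of [8] is $b\gtrsim n\|\mathbf T\|_F^2/\epsilon^2+\|\mathbf T\|_F^2/\min\{\epsilon/\sqrt k,\lambda_{\min}/n\}^2$, which implies ours when its hidden constant is large enough.

*Proof.* Scale so that $\lambda_{\min}=1$, put $\delta=c/\sqrt n$, and replace $\epsilon$ by $\min\{\epsilon,\delta\}$. This preserves (2) and strengthens the conclusion. For large $C$ we still have $b\ge1000n\|\mathbf T\|_F^2/\epsilon^2$ and $T\ge\log(\lambda_{\max}/\epsilon)$, and $T$ exceeds the number of steps in Lemma 2.

At the start of a stage, match each earlier output to its nearest $v_i$, and let $F$ be the set of matched indices. The *target* of the stage is an index outside $F$ of largest weight. It is determined by the earlier stages. Within each stage we relabel so that the target is $1$.

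*The random events.* In a stage with $\|\mathbf A\|_F\le\|\mathbf T\|_F$, Lemma 1 bounds $\mathbb E\,\zeta^2$ and $\mathbb E\langle\xi,w\rangle^2$, conditionally on the past, by
$$\sigma^2=\frac{\epsilon^2}{1000\,nkT}.$$
In particular $\mathbb E\|\xi\|^2\le n\sigma^2$. In defining the following events, count the errors in any other stage as zero. The induction below shows that no such stage occurs.

- **(a)** Every stage has a restart that begins with $\Psi\ge3\gamma$ and whose steps all satisfy $\|\xi\|\le\epsilon$ and $\max_i|\langle\xi,v_i\rangle|\le\epsilon/\sqrt n$.
- **(b)** The sum of $\|\xi\|^2$ over all $kT$ refinement steps, plus the sum of $\zeta^2$ over the $k$ output weights, is at most $\epsilon^2$.
- **(c)** All $kL$ scores have error at most $c$.

Given the start of a restart, the sum of $\|\xi\|^2+n\sum_i\langle\xi,v_i\rangle^2$ over its steps has expectation at most $2nkT\sigma^2=\epsilon^2/500$. By Markov's inequality and Lemma 3, the restart qualifies for (a) with probability at least $0.97/k$. Restarts are independent given the earlier stages. So (a) fails with probability at most $ke^{-0.97L/k}\le K^{-1/3}\le0.01$, for $K_0=10^6$.

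The sum in (b) has expectation at most $\epsilon^2/500$. The squared errors in (c) have total expectation at most $kL\sigma^2\le n\epsilon^2/1000\le c^2/1000$. Hence all three events hold with probability greater than $9/10$. From now on assume that they hold and that all iterates satisfy (2).

*The induction.* We show that at the start of each stage $\|\mathbf A\|_F\le\|\mathbf T\|_F$, the earlier outputs have distinct matches, and, indexing outputs by their matches, every $l\in F$ satisfies
$$|\widehat\lambda_l-\lambda_l|\le4\epsilon,\qquad\|w_l\|\le13\epsilon,\qquad|\langle w_l,v_i\rangle|\le6\delta/\sqrt n+2\|\xi^{(l)}\|\quad(i\ne l).\tag{4}$$
Here $\xi^{(l)}$ is the error in the step that produced $\widehat v_l$. The claim is trivial at the first stage, and after the last stage it gives the theorem's error bounds.

Assume the claim at the start of some stage. By (4) and (b),
$$\Big(\sum_{l\in F}\langle w_l,v_i\rangle^2\Big)^{1/2}\le13\epsilon+6\delta+2\epsilon\le21\delta,$$
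where $13\epsilon$ covers the possible term $l=i$. So (3) holds and Lemma 4 applies at every iterate of the stage. Note that $|a_i|\le\lambda_1x_i^2$ for all $i\in[k]$.

We record one consequence. Let $l\notin F$ have $\lambda_l\ge0.99\lambda_1$, and let $d=\|u-v_l\|$. Since $S\le\sum_{i\ne l}x_i^2\le1-x_l^2\le d^2$, Lemma 4 gives
$$\|\mathbf A(I,u,u)-\lambda_lv_l\|\le3\lambda_ld^2+2\epsilon,\qquad|\mathbf A(u,u,u)-\lambda_l|\le4\lambda_ld^2+2\epsilon.\tag{5}$$
The second bound follows from the first because $1-x_l=d^2/2$.

*One restart converges.* Along the restart in (a), we have $y=\sum_ia_iv_i+(z+\xi)$ with
$$\|z+\xi\|=O(c/\sqrt n)\le\rho,\qquad|\langle z+\xi,v_i\rangle|\le3c/n+O(cH/\sqrt n)\le\rho(H+\rho).$$
As $\lambda_1\ge1$, the vector $y/\lambda_1$ defines an accurate step. By Lemma 2 this restart ends with $\|u-v_1\|^2\le2\cdot10^{-4}$. By (5) it has $\mathbf A(u,u,u)\ge0.9992\lambda_1-2\epsilon$.

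*The winner is near a new component.* By (c) and Lemma 4, the vector of highest score satisfies
$$0.999\lambda_1\le0.9992\lambda_1-O(c)\le\sum_ia_ix_i\le\max\Big\{\tfrac12,\ \max_{i\notin F}\lambda_ix_i\Big\}.$$
The last inequality uses $\sum_ix_i^2\le1$. Thus some $l\notin F$ has $\lambda_lx_l\ge0.999\lambda_1$. This forces $\lambda_l\ge0.999\lambda_1$ and $x_l\ge0.999$, so $d=\|u-v_l\|\le1/12$.

*Refinement restores (4).* While $d\le1/12$, (5) and (b) give
$$\|y/\lambda_l-v_l\|\le3d^2+3\epsilon/\lambda_l\le1/2.$$
Normalizing a vector at most doubles its distance from a given unit vector. So the next distance is at most $d/2+6\epsilon/\lambda_l\le1/12$. After $t$ steps, $d\le2^{-t}/12+12\epsilon/\lambda_l$. Hence $d\le13\epsilon/\lambda_l$ both before and after the last step.

The output is therefore matched to $l$, and $\|w_l\|\le13\epsilon$. By (5) and (b), $|\widehat\lambda_l-\lambda_l|\le O(\epsilon^2)+3\epsilon\le4\epsilon$. In the last step, Lemma 4 gives, for $i\ne l$,
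$$|\langle y,v_i\rangle|\le\lambda_1d^2+2\delta/\sqrt n+O(\delta d^2)+\|\xi^{(l)}\|\le3\delta/\sqrt n+\|\xi^{(l)}\|,$$
because $\lambda_1d^2=O(\epsilon^2)=O(c\delta/\sqrt n)$. Since $\langle w_l,v_i\rangle=\lambda_l\langle y,v_i\rangle/\|y\|$ and $\|y\|\ge\lambda_l/2$, the last part of (4) follows.

Finally, let $\tau=\mathbf A(\widehat v_l,\widehat v_l,\widehat v_l)$. Then $|\widehat\lambda_l-\tau|\le\epsilon\le\tau$, so
$$\|\mathbf A-\widehat\lambda_l\widehat v_l^{\otimes3}\|_F^2=\|\mathbf A\|_F^2-\tau^2+(\widehat\lambda_l-\tau)^2\le\|\mathbf A\|_F^2.$$
This completes the induction.

*Time and space.* The alias method [9, 10] preprocesses a distribution on $[n]$ in $O(n)$ time and space, and then draws each independent sample in $O(1)$ time. An entry of $\mathbf A$ costs $O(k)$ operations, and $\widehat b\ge n$. So each of the $O(kLT)$ estimates takes $O(k\widehat b)$ time. Samples are summed as they are drawn. We store only the outputs, the sample counts, one alias table and $O(1)$ further vectors, including the best restart so far. ∎

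**Remark 6.** The bound $L\le n^2T$ is used only for event (c), and for large $C$ the allowed range always contains $\lceil K\log K\rceil$. Given a larger $L$, one can stop after $n^2T$ restarts and obtain the same guarantee within the stated time. We make no claim about running the surplus restarts at the same sample budget.

## 3 Necessity of the Noise Condition

Noise that is orthogonal to the signal can still defeat the power method, because it enlarges the vector that is being normalized.

**Theorem 7** (Counterexample). *Let $n\ge2$, $0<\epsilon\le1$, $k=1$, $\lambda_1=1$ and $v_1=e_1$. There is a symmetric tensor $\mathbf E$ with $\|\mathbf E(I,u,u)\|\le\epsilon$ and $\mathbf E(v_1,u,u)=0$ for all unit $u$, for which the following holds. For any $L$ and $T$, and sample counts as in Theorem 5 with $b=\Omega(n^2\|\mathbf T\|_F^2)$, the output of Algorithm 1 satisfies*
$$\Pr\big[\|\widehat v_1-v_1\|<1\big]=O\big(L/(n\epsilon^2)\big).$$
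*The same bound holds with exact contractions.*

*Proof.* We may assume $n\epsilon^2\ge1$. Let $P$ be the orthogonal projection onto $e_1^\perp$, and let $\mathbf E$ be the symmetric tensor with cubic form $\epsilon u_2\|Pu\|^2$. Then
$$\mathbf E(I,u,u)=\tfrac\epsilon3\big(\|Pu\|^2e_2+2u_2Pu\big),$$
which is orthogonal to $e_1$ and has norm at most $\epsilon$.

A uniform unit vector has $\mathbb E u_1^2=1/n$. So all $L$ starts have $|u_1|\le\epsilon/10$, except with probability at most $100L/(n\epsilon^2)$. By Lemma 1, each coordinate of $\xi$ has variance $O(1/(n^2T))$. So $|\xi_1|,|\xi_2|\le\epsilon^2/100$ in all $(L+1)T$ steps, except with probability $O(L/(n^2\epsilon^4))=O(L/(n\epsilon^2))$.

On these events, $|u_1|\le\epsilon/10$ implies
$$|y_1|\le\frac{\epsilon^2}{50},\qquad y_2\ge\frac\epsilon3\Big(1-\frac{\epsilon^2}{100}\Big)-\frac{\epsilon^2}{100}\ge0.32\,\epsilon.$$
The next iterate then has $|u_1|\le\epsilon/16$. By induction every iterate has $|u_1|\le\epsilon/10$, and so lies at distance more than $1$ from $v_1$. ∎

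Fix a small constant $\epsilon$, take $L$ constant as is allowed for $k=1$, and let $n\to\infty$. Condition (1) holds, yet the promised error $O(\epsilon)$ is attained with probability tending to zero. This refutes Theorem 6 of [8] under (1) alone. It also refutes the perturbation theorem quoted there as Theorem 5, which is Theorem 2.2 in the arXiv version of [11]. The failure occurs whenever $\epsilon\sqrt n\to\infty$, so the bound $c\lambda_{\min}/\sqrt n$ in (2) is of the right order already for $k=1$.
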